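\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\title{Beating a Random Rotation in Product Quantization Is NP-Hard,\\ Even When a Lossless Rotation Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding indexes based on product quantization (PQ) usually rotate the data before cutting it into blocks. The rotation is learned by SVD or by Givens coordinate descent, and neither method guarantees how close the final distortion is to the best possible. In this paper we determine the best guarantee that an efficient method can offer on whitened data. Fix a block dimension $d$ and a codebook size $K\ge 2d$, and let $\gamma_{d,K}$ be the relative distortion of the optimal $K$-point quantizer of a standard Gaussian in $\R^d$. A random rotation attains $\gamma_{d,K}+o(1)$ without looking at the data. We prove that attaining $\gamma_{d,K}-\epsilon$ is NP-hard for every $\epsilon>0$, even when some rotation has distortion exactly zero. This holds for centered data in $\R^n$ with identity covariance and constant norm, and the lossless rotation needs only $\log_2 n+3$ parallel Givens steps. The barrier persists under any fixed increase of the bit rate. The proof starts from the gap version of graph 3-coloring and is otherwise elementary.
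\end{abstract}

\section{Introduction}
\label{sec:intro}

Retrieval systems store very large collections of embeddings, and product quantization (PQ) \citep{jegou} is a standard way to compress them. PQ cuts a vector into blocks of $d$ coordinates and replaces each block by the nearest of $K$ centroids. Its error depends on the coordinate system. A rotation changes that system while preserving all inner products, so one would like to use the rotation with the smallest error.

\citet{jiang} learn this rotation by Givens coordinate descent (GCD), which turns $n/2$ disjoint coordinate planes in each step. Their convergence statement for PQ keeps the selected codewords fixed. It leaves open the question that matters for the index: when rotation, codebooks and assignments all vary, how close to the optimum can an efficient method get? For fixed $d$ and $K$, the optimal codebooks for a given rotation can be computed in polynomial time \citep{inaba}. Any obstruction must therefore come from the rotation itself.

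\subsection{Rotations in PQ Based Indexes}

Existing ways of choosing the rotation fall into three groups.

\textbf{Learned Rotations} are fitted to the empirical distortion. Optimized PQ \citep{ge}, Cartesian $k$-means \citep{norouzi} and, for one bit per coordinate, iterative quantization \citep{gong} alternate between quantization and an SVD. GCD replaces the SVD by gradient steps. All of these are local search methods.

\textbf{Gaussian Models} use only the covariance. For Gaussian data, a suitably ordered eigenbasis is optimal. This was shown by \citet{goyal} for scalar quantizers and by \citet{liberty} for PQ. For other distributions the eigenbasis can be suboptimal \citep{effros}, which is the reason to hope for more from learning.

\textbf{Random Rotations} ignore the data. They make each block of a normalized vector nearly Gaussian, so that a precomputed codebook applies \citep{vargaftik,gao,zandieh}.

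\subsection{Hardness of Geometric Optimization}

A problem is called approximation resistant when it is NP-hard to beat a random solution \citep{hastad}. The closest results of this kind concern one direction or a few. Building on \citet{grsw}, \citet{brs} prove that maximizing the $\ell_1$ norm of a linear image of a unit vector is NP-hard beyond the Gaussian ratio $\sqrt{2/\pi}$. \citet{peregudin} obtains Gaussian thresholds with perfect completeness for choosing one frame of fixed rank under volume scores. Under lattice assumptions, hidden discrete directions are also hard to find on average \citep{clwe}. We take from the first two papers the idea of contrasting a single random sign with a sum of many, to which the central limit theorem applies.

We are not aware of an earlier inapproximability result for the PQ rotation objective, and it raises two further difficulties. First, one good direction changes the relative distortion of whitened data by only $O(1/n)$. A witness must supply a \emph{complete orthonormal basis} of good directions. Second, the central limit theorem produces \emph{mixtures} of Gaussians, and for $d\ge2$ these can be far easier to quantize than one Gaussian. A mixture supported on the $d$ coordinate axes has error of order $K^{-2}$ rather than $K^{-2/d}$.

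\subsection{Our Contributions}

We show that rotation learning for PQ is approximation resistant, with perfect completeness.
\begin{itemize}
\item Theoretically, we prove that distortion $0$ is NP-hard to distinguish from distortion at least $\gamma_{d,K}-\epsilon$, for all fixed $d$ and $K\ge2d$ (Theorem~\ref{thm:main}). The threshold is exact, since $O(\log n)$ random Givens steps attain it (Proposition~\ref{prop:random}).
\item Methodologically, we resolve the two difficulties above. Hadamard matrices and color shifts turn one graph coloring into a full basis. A randomized two-level decision tree spreads all excess variance over so many scales that a fixed codebook cannot exploit it.
\item For index design, we show that neither more bits, nor unequal blocks, nor an anisotropic covariance removes the Gaussian barrier. For binary codes, the problem is hard when the hidden bits are 3-wise independent, whereas 4-wise independence makes it easy (Section~\ref{sec:consequences}).
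\end{itemize}

\section{Method}
\label{sec:method}

\subsection{Revisit the PQ Objective}

Vectors are columns, $|\cdot|$ is the Euclidean norm, and $G_d$ is a standard Gaussian vector in $\R^d$. A data set is a finite multiset, which we identify with a uniformly drawn element $X$. For a square integrable random vector $Y$, put
\[
Q_K(Y)=\inf_{c_1,\dots,c_K}\E\min_j|Y-c_j|^2,\qquad \gamma_{d,K}=Q_K(G_d)/d .
\]
Let $d$ divide $n$, and let $(RX)_j\in\R^d$ be the $j$-th block of $RX$. The relative distortion of $R\in O(n)$, with optimal codebooks, is
\[
\Delta_{d,K}(X,R)=\frac{1}{\E|X|^2}\sum_{j=1}^{n/d}Q_K\big((RX)_j\big).
\]
Up to normalization, this is the distortion term in the loss of \citet{jiang}. We have $\gamma_{1,2}=1-2/\pi$, and the Gaussian rate-distortion bound gives $\gamma_{d,K}\ge K^{-2/d}$ \citep{cover}.

\begin{definition}
A data set $X$ in $\R^n$ is \textbf{white} if, for some $\sigma>0$, we have $\E X=0$, $\E XX^\top=\sigma^2I_n$, and $|X|^2=\sigma^2n$ always.
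\end{definition}

\begin{definition}
A \textbf{Givens layer} is a product of plane rotations on disjoint pairs of coordinates.
\end{definition}

One GCD iteration applies one layer. Our only complexity-theoretic input is the following consequence of the PCP theorem, due to \citet{fhks} and based on \citet{petrank}.

\begin{lemma}
\label{lem:pcp}
There is a constant $\rho_0\in(0,1)$ for which it is NP-hard to distinguish the following two kinds of 5-regular graphs. A \textbf{yes-graph} is 3-colorable. In a \textbf{no-graph}, every 3-coloring leaves at least a $\rho_0$ fraction of the edges monochromatic.
\end{lemma}

\subsection{Probes}
\label{sec:probes}

\begin{definition}
A \textbf{probe} in $\R^M$ is a random family $U=(u_\ell)_{\ell\in L}$ of pairwise orthogonal vectors, possibly zero, with a fixed finite label set $L$ and finitely many outcomes, such that
\[
\sum_\ell|u_\ell|^2=M\ \text{ always},\qquad \E\sum_\ell u_\ell u_\ell^\top=I_M .
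\]
A vector $b$ \textbf{passes} $U$ if, in every outcome, exactly one of the numbers $\langle b,u_\ell\rangle$ is nonzero, and that number is $\pm1$. The probe is \textbf{$\delta$-diffuse} if
\[
\E\max_\ell\langle a,u_\ell\rangle^2\le\delta|a|^2\qquad\text{for all }a\in\R^M .
\]
\end{definition}

Our data will have the form $\sum_\ell u_\ell\otimes g_\ell$, with independent random codewords $g_\ell$. A passing vector reads off one codeword, up to sign. If the probe is diffuse, every direction instead reads a sum of many codewords.

The tensor product $(u_\ell\otimes v_\lambda)_{\ell,\lambda}$ of two independent probes is a probe, and tensor products of passing vectors pass it. Both facts are immediate from the definition.

We now encode a 5-regular graph with $m$ edges. Add a new point for each edge, and call this point together with the two endpoints a \emph{triple}. There are now $7m/5$ points. Add isolated points until their number $p$ is the next power of $4$, so that $p<6m$. Each point $i$ lies in $\deg(i)\le5$ triples. A triple is \emph{rainbow} if its points have three different colors. Set $\rho=\rho_0/6$. For a yes-graph, some 3-coloring of the points makes all triples rainbow. For a no-graph, every 3-coloring leaves at least $\rho p$ triples that are not rainbow.

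Let $e_{i,c}$, for $i\in[p]$ and $c\in\mathbb Z_3$, be the standard basis of $\R^{3p}$. A \emph{random sign vector at $i$} is $\sum_c\pm e_{i,c}$, with independent uniform signs. The \textbf{base probe} $U^0$ has three labels and three kinds of outcomes.
\begin{itemize}
\item \textbf{Triple.} For each triple $\{i,i',i''\}$ and color $c$, output $\sqrt p\,(e_{i,c},e_{i',c},e_{i'',c})$ with probability $1/(10p)$.
\item \textbf{Point.} For each point $i$, output $\sqrt p\,(e_{i,0},e_{i,1},e_{i,2})$ with probability $(5-\deg i)/(10p)$.
\item \textbf{Link.} With the remaining probability $1/2$, draw two distinct points uniformly, draw independent random sign vectors $x,y$ at them, and output $\frac{\sqrt p}{2}(x+y,\ x-y,\ 0)$.
\end{itemize}
Let $H\in SO(p)$ be the $(\log_2p)$-fold tensor power of the plane rotation by $\pi/4$. Its entries are $\pm p^{-1/2}$.

\begin{prop}
\label{prop:base}
$U^0$ is a probe in $\R^{3p}$. For a yes-graph, there is a permutation matrix $\Pi_0$ such that every row of the orthogonal matrix $B_0=(I_3\otimes H)\Pi_0$ passes $U^0$.
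\end{prop}

\begin{proof}
Each outcome is an orthogonal family with total squared length $3p$. Each vector $\sqrt p\,e_{i,c}$ occurs in triple and point outcomes with total probability $1/(2p)$, so these outcomes contribute $I/2$ to $\E\sum_\ell u_\ell u_\ell^\top$. Links contribute $\frac12\cdot\frac p2\,\E(xx^\top+yy^\top)=I/2$.

Let $\chi$ make all triples rainbow, and set
\[
b_{s,h}=\sum_iH_{hi}\,e_{i,\chi(i)+s},\qquad s\in\mathbb Z_3,\ h\in[p].
\]
These are the rows of a matrix of the stated form. The coloring $\chi+s$ gives each point one color and uses each color once on each triple. This handles triple and point outcomes. For a link, $\sqrt p\langle b_{s,h},x\rangle$ and $\sqrt p\langle b_{s,h},y\rangle$ are signs. Of their half-sum and half-difference, one is $\pm1$ and the other is $0$.
\end{proof}

\subsection{Reduction Algorithm}
\label{sec:algorithm}

Let $\C\subset\R^d$ be either the cube $\{\pm1\}^d$ or the cross-polytope $\{\pm\sqrt d\,e_j:j\in[d]\}$. A uniform $g\in\C$ has $\E g=0$, $\E gg^\top=I_d$ and $|g|^2=d$. Fix a small constant $\theta\in(0,1)$, and fix integers $r,T,k$ with
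\[
(1-\rho/1800)^r\le\theta^4,\qquad T=\lceil\theta^{-2}\rceil,\qquad k=2^T .
\]
Let $V=(U^0)^{\otimes r}$, a probe in $\R^M$ with $M=(3p)^r$. Write its vectors as $v_\lambda(\omega)$, where $\lambda\in L$ is a label and $\omega$ is the random outcome. The \emph{dyadic intervals} of length $2^\tau$ are the $2^{T-\tau}$ consecutive intervals of that length which partition $[k]$.

Algorithm~\ref{alg:sample} defines a random vector in $\R^n$, where $n=M^kd$. Its family $U=(u_\ell)$ is a decision tree with two levels. The root probes the tensor factors in $J$. Each possible answer $\ell_J$ leads to a fresh, independent probe of the other factors.

\begin{algorithm}[ht]
\caption{Drawing one point of the hard data set.}
\label{alg:sample}
\begin{algorithmic}[1]
\STATE Draw $\tau\in\{0,\dots,T-1\}$ uniformly, then a uniform dyadic interval $J\subset[k]$ of length $2^\tau$.
\STATE Draw independent outcomes $\omega_j$ of $V$ for $j\in J$.
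\FOR{each $\alpha\in L^J$}
\STATE Draw new independent outcomes $\omega_j^{\alpha}$ of $V$ for $j\notin J$.
\ENDFOR
\STATE For $\ell\in L^k$, set $u_\ell=\bigotimes_{j=1}^kv_{\ell_j}(\omega_j^{\ell_J})$, where $\omega_j^{\alpha}:=\omega_j$ for $j\in J$.
\STATE Draw independent uniform $g_\ell\in\C$ and output $X=\sum_\ell u_\ell\otimes g_\ell$.
\end{algorithmic}
\end{algorithm}

\begin{prop}
\label{prop:complete}
$U$ is a probe and $X$ is white with $\sigma=1$. For a yes-graph, there is $R\in SO(n)$ such that every block of $RX$ always lies in $\C$. This $R$ is a product of at most $\log_2n+3$ Givens layers.
\end{prop}

\begin{proof}
If two labels differ on $J$, their vectors are orthogonal in a factor of $J$. If two distinct labels agree on $J$, they use the same outcomes, and their vectors are orthogonal in a factor outside $J$. Summing first over $\ell_{J^c}$ and then over $\ell_J$ gives $\sum_\ell|u_\ell|^2=M^k$. Each individual $u_\ell$ has the same law as in $V^{\otimes k}$, so $\E\sum_\ell u_\ell u_\ell^\top=I$. Thus $U$ is a probe, and the three properties of $g$ show that $X$ is white.

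For a yes-graph, let $B=B_0^{\otimes rk}$. A row $b$ of $B$ is a tensor product of $k$ vectors that pass $V$. It selects exactly one $\ell_J$, and then exactly one continuation $\ell_{J^c}$. Hence it passes $U$. The corresponding block of $(B\otimes I_d)X$ is $\sum_\ell\langle b,u_\ell\rangle g_\ell$, which lies in $\pm\C=\C$.

By Proposition~\ref{prop:base}, $B\otimes I_d=F\Pi$, where $\Pi$ is a permutation matrix and $F$ is a product of $rk\log_2p\le\log_2n$ layers. Choose a diagonal sign matrix $D$ with $\det(D\Pi)=1$, and put $R=DF\Pi=(DFD)(D\Pi)$. The set $\C$ is invariant under coordinate sign changes, so the blocks remain in $\C$. Conjugation by $D$ maps layers to layers. Finally, $D\Pi$ is a product of three layers. Indeed, its underlying permutation is a product of two involutions, each realized up to signs by a layer of quarter turns. What remains is a diagonal sign matrix of determinant $1$, which is a layer of half turns.
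\end{proof}

\subsection{Complexity Analysis}
\label{sec:complexity}

The numbers $d,r,T,k$ and $|L|=3^r$ do not depend on the graph, so $n$ is polynomial in $p$. The base probe can be generated from a uniform choice among $640p(p-1)$ possibilities. Algorithm~\ref{alg:sample} uses a bounded number of these choices, together with a bounded number of uniform choices from sets of bounded size. Enumerating a common product sample space therefore lists, in deterministic polynomial time, a multiset with exactly the law of $X$.

Since $p$ is a power of $4$, all probe vectors are integral. So is $X$, after division by $\sqrt d$ in the cross-polytope case. This scaling does not affect relative distortion.

\subsection{Distortion Analysis}
\label{sec:analysis}

It remains to show that no rotation helps for a no-graph. We do this in three steps, with complete proofs in Appendix~\ref{app:sound}.

\begin{lemma}
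\label{lem:diffuse}
For a no-graph, $(U^0)^{\otimes r}$ is $(1-\rho/1800)^r$-diffuse for every $r\ge1$.
\end{lemma}

Diffuseness makes projections of $X$ nearly Gaussian once the probe is given. The next lemma controls their conditional variance. Put $S(a)=\sum_\ell\langle a,u_\ell\rangle^2$, so that $\E S(a)=|a|^2$.

\begin{lemma}
\label{lem:tree}
If $V$ is $\theta^4$-diffuse, then so is $U$, and
\begin{equation}
\label{eq:weak}
\Pb\big(S(a)>|a|^2+t\big)\le\frac{56\,\theta\,|a|^2}{t}\qquad\text{for all $a$ and all $t>0$.}
\end{equation}
\end{lemma}

The lemma does not say that $S(a)$ is concentrated. Rare large values may carry almost all of its mean. It says that no single scale of large values carries much, and this suffices against a codebook of bounded size.

\begin{lemma}
\label{lem:gauss}
For all $d,K_0\ge1$ and $\epsilon>0$ there is $\theta>0$ with the following property. Let $U$ be any $\theta^4$-diffuse probe that satisfies \eqref{eq:weak}, and let $X=\sum_\ell u_\ell\otimes g_\ell\in\R^n$ as above. Then
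\[
Q_K(PX)\ \ge\ Q_K(PG_n)-\epsilon
\]
for every $K\le K_0$ and every linear map $P$ on $\R^n$ of operator norm at most $1$.
\end{lemma}

Together these lemmas give the main result.

\begin{theorem}
\label{thm:main}
Fix $d\ge1$, $K\ge2d$ and $\epsilon\in(0,\gamma_{d,K})$. Given a white data set $X$ of integer vectors in $\R^n$, with $n$ even and divisible by $d$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(Yes)] $\Delta_{d,K}(X,R)=0$ for some $R\in SO(n)$ that is a product of at most $\log_2n+3$ Givens layers.
\item[(No)] $\Delta_{d,K}(X,R)\ge\gamma_{d,K}-\epsilon$ for every $R\in O(n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Reduce from Lemma~\ref{lem:pcp}, using the cross-polytope and the $\theta$ of Lemma~\ref{lem:gauss} for $K_0=K$. Since $|\C|=2d\le K$, Proposition~\ref{prop:complete} gives the first case for a yes-graph. For a no-graph, Lemmas~\ref{lem:diffuse} and~\ref{lem:tree} supply the hypotheses of Lemma~\ref{lem:gauss}. Each block of $RX$ has the form $PX$ with $PP^\top=I_d$, so its error is at least $d\gamma_{d,K}-\epsilon$. Sum over the $n/d$ blocks and divide by $\E|X|^2=n$.
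\end{proof}

The distortion of a proposed rotation and codebooks can be evaluated efficiently. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always achieves $\gamma_{d,K}-\epsilon$ on white data that admit a lossless rotation. The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This covers GCD with any efficient rule for choosing pairs and angles, and it excludes every finite approximation ratio. For $K=256$, the threshold is at least $1/4$ when $d=8$ and at least $0.91$ when $d=128$. With $K=2d$ it tends to $1$ as $d$ grows.

The matching upper bound follows from the known mixing of the parallel Kac walk \citep{lu,pillai}. Appendix~\ref{app:random} includes the short proof.

\begin{prop}
\label{prop:random}
Let $n$ be even and divisible by $d$. Let $R$ be a product of $\lceil10\log_2n\rceil$ independent Givens layers, each with a uniform perfect matching and independent uniform angles. For every data set $X$ in $\R^n$ of constant nonzero norm,
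\[
\E_R\,\Delta_{d,K}(X,R)\le\big(\sqrt{\gamma_{d,K}}+3/\sqrt n\big)^2 .
\]
\end{prop}

This procedure is the random-matching variant of GCD with the gradients replaced by random angles. By Theorem~\ref{thm:main}, its guarantee on white data is asymptotically the best available in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Consequences}
\label{sec:consequences}

\subsection{Larger and Unequal Bit Budgets}

The learner may be given many more bits than the lossless solution needs, and may divide them freely among the blocks.

\begin{corollary}
\label{cor:bits}
Fix $d'\ge1$, $b>0$ and $\epsilon\in(0,2^{-2b})$. For white data with $\sigma=1$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(Yes)] Some $R\in SO(n)$ maps all the data into $\{\pm1\}^n$.
\item[(No)] After any orthogonal transform, every product quantizer with block dimensions $d_j\le d'$ and codebook sizes $K_j$, where $\sum_j\log_2K_j\le bn$, has relative distortion at least
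\[
\sum_j\frac{d_j}{n}\,\gamma_{d_j,K_j}-\epsilon\ \ge\ 2^{-2b}-\epsilon .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Run the reduction with $d=1$, with accuracy $\epsilon/2$ in Lemma~\ref{lem:gauss}, and with $\log_2K_0\ge2d'b/\epsilon$. Blocks with $K_j>K_0$ contain at most $\epsilon n/2$ coordinates, and we discard their contribution. Lemma~\ref{lem:gauss} applies to each of the other blocks, of which there are at most $n$. The last inequality follows from $\gamma_{d_j,K_j}\ge K_j^{-2/d_j}$ and Jensen's inequality.
\end{proof}

\subsection{Anisotropic Embeddings}

When the covariance is not scalar, an eigenbasis can improve on a random rotation. The Gaussian model accounts for this gain, and it is hard to gain more.

\begin{corollary}
Fix $d$, $K\ge2d$, a nonzero rational $d\times d$ matrix $A$, and a sufficiently small $\epsilon>0$. Consider centered data $X'$ with covariance proportional to $I_{n/d}\otimes AA^\top$, and let $G'$ be the centered Gaussian with the same covariance. It is NP-hard to distinguish $\min_{R\in SO(n)}\Delta_{d,K}(X',R)=0$ from
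\[
\Delta_{d,K}(X',R)\ge\Delta_{d,K}(G',R)-\epsilon\qquad\text{for all }R\in O(n).
\]
\end{corollary}

\begin{proof}
Scale $A$ to have operator norm at most $1$, use the cross-polytope, and set $X'=(I\otimes A)X$. For a yes-graph, all blocks of $(B\otimes I_d)X'$ lie in $A\C$. Negating one output coordinate, if needed, fixes the determinant and keeps the distortion zero. For a no-graph, each block of $RX'$ is the image of $X$ under a contraction. Apply Lemma~\ref{lem:gauss} with accuracy $\epsilon\|A\|_F^2$, and note that $\E|X'|^2=(n/d)\|A\|_F^2$.
\end{proof}

\subsection{Independence of the Hidden Coordinates}

A common reason for learning a rotation is to make the blocks independent. In the Yes case of Corollary~\ref{cor:bits}, the signs $(RX)_i$ produced by our reduction are uncorrelated. Their odd joint moments vanish, because $X$ and $-X$ have the same law. They are therefore \emph{3-wise independent}, and the problem remains NP-hard under this promise.

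The order three cannot be raised. If the signs are uniform and 4-wise independent, and $r_i$ are the rows of $R$, then
\[
|v|^2I+2vv^\top-\E\big[\langle v,X\rangle^2XX^\top\big]=2\sum_i\langle v,r_i\rangle^2\,r_ir_i^\top .
\]
For a random $v$, one eigendecomposition recovers the rows up to sign and order. This is the classical fourth-cumulant method of independent component analysis \citep{cardoso}.

\section{Conclusion}

We have shown that the Gaussian distortion $\gamma_{d,K}$ is the exact limit of efficient rotation learning on white data, even when a lossless rotation lies a logarithmic number of Givens steps from the identity. The result concerns the worst case, and the reduction has a very large polynomial degree. It is consistent with the gains that learned rotations show on real embeddings. It implies that a proof of gains beyond the Gaussian model must use more than the covariance, the norms, and the existence of a good rotation.

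Two questions remain. White data cannot be losslessly quantized when $K\le d$, and Theorem~\ref{thm:main} does not cover $d<K<2d$. Also, our argument is specific to fixed-rate product codes, and it makes no claim about entropy-coded or additive quantizers.

\appendix

\section{Distortion Results}
\label{app:sound}

\subsection{Proof of Lemma~\ref{lem:diffuse}}

We prove a gap for all seminorms at once, because in that form it multiplies under tensor products. Strengthening a gap to a vector-valued one for this purpose is in the spirit of \citet{dinur}. The claim is that, for a no-graph and every seminorm $\|\cdot\|$ on $\R^{3p}$,
\begin{equation}
\label{eq:semi}
\E\max_\ell\|u^0_\ell\|^2\le\beta\,\E\sum_\ell\|u^0_\ell\|^2,\qquad\beta=1-\rho/1800 .
\end{equation}

\textbf{Step 1: the total weight.} Put
\[
A=\frac1p\,\E\sum_\ell\|u^0_\ell\|^2,\qquad A'=\frac1p\,\E\Big[\sum_\ell\|u^0_\ell\|^2-\max_\ell\|u^0_\ell\|^2\Big].
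\]
Let $x$ be a random sign vector at a uniform point $i$. Set $f=\|x\|$, $\mu^2=\E f^2$, $f_i=\E[f\mid i]$ and $m_i=\max_c\|e_{i,c}\|$. The triangle inequality gives $f\le3m_i$. Since $e_{i,c}=\E[x_{i,c}\,x\mid i]$, it also gives $m_i\le f_i$. Thus $p^{-1}\sum_im_i^2\le\mu^2$. With $x,y$ as in a link,
\[
A\le\frac1{2p}\sum_{i,c}\|e_{i,c}\|^2+\frac14\,\E(\|x\|+\|y\|)^2\le\frac52\mu^2 .
\]
So \eqref{eq:semi} follows once we show $A'\ge\rho\mu^2/720$. We may assume $\mu>0$.

\textbf{Step 2: links.} Both $\|x+y\|$ and $\|x-y\|$ are at least $\big|\|x\|-\|y\|\big|$. Link outcomes therefore give $A'\ge\frac18\E(\|x\|-\|y\|)^2$. By Cauchy--Schwarz,
\[
\E\big[\|x\|\,\|y\|\big]=\frac{(\sum_if_i)^2-\sum_if_i^2}{p(p-1)}\le(\E f)^2 .
\]
Hence $A'\ge\frac14\Var f$. This is enough if $\Var f\ge\rho\mu^2/50$.

\textbf{Step 3: triples.} Suppose instead that $\Var f<\rho\mu^2/50$, so that $\E f\ge0.98\mu$. Call $i$ \emph{light} if $m_i<\mu/6$. At a light point, $f<\mu/2$ always. By Chebyshev's inequality, the fraction of light points is at most $\Var f/(0.48\mu)^2\le\rho/10$. At most $\rho p/2$ triples contain a light point.

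Color each point $i$ by a color attaining $m_i$. At least $\rho p/2$ triples are not rainbow and contain no light point. Each of them has a color $c$ and two points $i,i'$ with $\|e_{i,c}\|,\|e_{i',c}\|\ge\mu/6$. The corresponding triple outcomes give
\[
A'\ge\frac{\rho p}{2}\cdot\frac1{10p}\cdot\frac{\mu^2}{36}=\frac{\rho\mu^2}{720}.
\]
This proves \eqref{eq:semi}.

\textbf{Step 4: tensor powers.} We use induction on $r$, starting from the trivial probe $(1)$ in $\R$ at $r=0$. Let $(z_\lambda)$ be an independent copy of $(U^0)^{\otimes(r-1)}$. Given $a$, define $a[u]$ by $\langle a[u],z\rangle=\langle a,u\otimes z\rangle$. For a fixed outcome of $(z_\lambda)$, the map $u\mapsto\max_\lambda|\langle a[u],z_\lambda\rangle|$ is a seminorm. Apply \eqref{eq:semi} to it, and then apply the induction hypothesis with $U^0$ fixed:
\[
\E\max_{\ell,\lambda}\langle a,u^0_\ell\otimes z_\lambda\rangle^2
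\le\beta\,\E\sum_\ell\max_\lambda\langle a[u^0_\ell],z_\lambda\rangle^2
\le\beta^r\,\E\sum_\ell|a[u^0_\ell]|^2=\beta^r|a|^2 .
\]
The last equality uses $\E\sum_\ell u^0_\ell(u^0_\ell)^\top=I$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

By homogeneity, assume $|a|=1$, and write $S=S(a)$. We compare $U$ with the product probe $V^{\otimes k}$. For independent outcomes $\omega=(\omega_1,\dots,\omega_k)$, a label $\ell\in L^k$ and a set $J\subset[k]$, define
\[
w(\omega,\ell)=\Big\langle a,\bigotimes_jv_{\ell_j}(\omega_j)\Big\rangle^2,\qquad
Z_J(\omega,\ell_J)=\sum_{\ell_{J^c}}w(\omega,\ell),\qquad
C_J=\E\Big[\sum_\ell w(\omega,\ell)\,\Big|\,\omega_J\Big].
\]
Note that $\E\sum_\ell w=1$. In Algorithm~\ref{alg:sample},
\[
S=\sum_{\alpha\in L^J}Z^\alpha,\qquad Z^\alpha:=Z_J(\omega^\alpha,\alpha).
\]
Given $J$ and $\omega_J$, the variables $Z^\alpha$ are independent and nonnegative, and their means sum to $C_J$.

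\textbf{Step 1: diffuseness.} Fix $j$, and contract $a$ against $v_{\ell_i}(\omega_i)$ in all factors $i\ne j$. The resulting vectors in $\R^M$, indexed by the remaining labels $\ell_{-j}$, are independent of $\omega_j$. Their squared lengths have expected sum $1$. Since $V$ is $\theta^4$-diffuse,
\begin{equation}
\label{eq:one}
\E\sum_{\ell_{-j}}\max_{\ell_j}w(\omega,\ell)\le\theta^4 .
\end{equation}
The interval $J$ in the algorithm is never all of $[k]$. Given $J$, we use \eqref{eq:one} with some $j\notin J$ to get
\[
\E\max_\ell\langle a,u_\ell\rangle^2\le\E\sum_{\ell_J}\max_{\ell_{J^c}}w(\omega,\ell)\le\theta^4 .
\]

\textbf{Step 2: no scale carries much weight.} We use size-biasing, as is standard for branching processes \citep{lyons}. Define a probability measure by $\Pb^*(\omega,\ell)=\Pb(\omega)w(\omega,\ell)$. Let $J\subsetneq J'$. Omitting terms with $Z_J=0$,
\[
\E^*\frac{Z_{J'}}{Z_J}=\E\sum_{\ell_J}\sum_{\ell_{J'\setminus J}}\frac{Z_{J'}^2}{Z_J}
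\le\E\sum_{\ell_J}\max_{\ell_{J'\setminus J}}Z_{J'}\le\theta^4 .
\]
The first inequality uses $\sum_{\ell_{J'\setminus J}}Z_{J'}=Z_J$. The second uses \eqref{eq:one} with $j\in J'\setminus J$. Markov's inequality now gives $\Pb^*(Z_{J'}\ge\theta^2Z_J)\le\theta^2$.

Fix $t>0$ and the window $\mathcal W=[\theta t,\,t/\theta]$. Let $J_0\subset\dots\subset J_{T-1}$ be the proper dyadic intervals containing a given index. The sequence $Z_{J_\tau}$ is nonincreasing, so its visits to $\mathcal W$ are consecutive. Each visit after the first requires $Z_{J_{\tau+1}}\ge\theta^2Z_{J_\tau}$. The expected number of visits under $\Pb^*$ is therefore at most $1+T\theta^2$. Averaging over the index and over $\tau$,
\begin{equation}
\label{eq:window}
\E\sum_\alpha Z^\alpha\mathbf 1\{Z^\alpha\in\mathcal W\}=\E_J\,\Pb^*(Z_J\in\mathcal W)\le\frac1T+\theta^2\le2\theta^2 .
\end{equation}

\textbf{Step 3: fluctuations below the root.} Since $\E S=1$, the probability that some $Z^\alpha$ exceeds $t/\theta$ is at most $\theta/t$. By \eqref{eq:window}, the probability that some $Z^\alpha$ lies in $\mathcal W$ is at most $2\theta/t$. Outside these two events, $S$ equals
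\[
S'=\sum_\alpha Z^\alpha\mathbf 1\{Z^\alpha<\theta t\}.
\]
Given $J$ and $\omega_J$, this sum has mean at most $C_J$ and, by independence, variance at most $\theta tC_J$. Chebyshev's inequality and $\E C_J=1$ give $\Pb(S'>C_J+t)\le\theta/t$. Altogether,
\begin{equation}
\label{eq:children}
\Pb(S>C_J+t)\le4\theta/t .
\end{equation}

\textbf{Step 4: fluctuations at the root.} This step is a quantitative form of the argument behind the zero-one law of \citet{hewitt}: two independent variables that are both close to a third must be nearly constant. Let $s=1+t$ and $h(x)=s/(s+x)$, a convex function on $[0,\infty)$. For $x,y\ge0$,
\[
h(y)-h(x)-h'(x)(y-x)=\frac{s(y-x)^2}{(s+x)^2(s+y)}\ge\big(h(y)-h(x)\big)^2 .
\]
If $J\subset I$, then $\E[C_I\mid\omega_J]=C_J$, and hence
\[
\E\big(h(C_I)-h(C_J)\big)^2\le\E h(C_I)-\E h(C_J).
\]
Let $J,J'$ be the two halves of a dyadic interval $I$. Since $C_J$ and $C_{J'}$ are independent,
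\begin{align*}
\Var h(C_J)+\Var h(C_{J'})&\le\E\big(h(C_J)-h(C_{J'})\big)^2\\
&\le4\,\E h(C_I)-2\,\E h(C_J)-2\,\E h(C_{J'}).
\end{align*}
Let $\phi_\tau$ be the average of $\E h(C_J)$ over dyadic intervals of length $2^\tau$. The average of $\Var h(C_J)$ over these intervals is then at most $2(\phi_{\tau+1}-\phi_\tau)$. By Jensen's inequality, $h(1)\le\E h(C_J)\le1$ for every $J$. Telescoping over $\tau$ gives
\[
\E_J\Var h(C_J)\le\frac{2(1-h(1))}{T}=\frac{2}{T(2+t)} ,
\]
where each variance is taken with $J$ fixed. If $C_J>1+t$, then $h(C_J)<\frac12=h(1)-\frac{t}{2(2+t)}$. Chebyshev's inequality yields
\[
\Pb(C_J>1+t)\le\frac{8(2+t)}{Tt^2}.
\]
For $t\ge\theta$ this is at most $24\theta/t$, because $T\ge\theta^{-2}$. For $t<\theta$ the bound $24\theta/t$ holds trivially. Adding \eqref{eq:children} gives $\Pb(S>1+2t)\le28\theta/t$, which is \eqref{eq:weak}. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

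\textbf{Step 1: a seminorm for quantization.} Put $\Gamma_K(Y)=(\E|Y|^2-Q_K(Y))^{1/2}$. Optimizing first over assignments, or first over centroids, gives
\begin{equation}
\label{eq:gain}
\Gamma_K(Y)^2=\sup_{c_1,\dots,c_K}\E\max_j\big(2\langle Y,c_j\rangle-|c_j|^2\big)=\sup_{\mathcal A}\E\big|\E[Y\mid\mathcal A]\big|^2 ,
\end{equation}
where $\mathcal A$ ranges over partitions of the probability space into at most $K$ events. We use four consequences.
\begin{enumerate}
\item[(a)] $\Gamma_K$ is a seminorm, and $\Gamma_K(Y)^2\le\E|Y|^2$. This follows from the second formula.
\item[(b)] $\Gamma_K(Y)=\sup_\Pi\Gamma_K(\Pi Y)$, over orthogonal projections $\Pi$ of rank at most $K$. Indeed, projections do not increase the second formula, and $\E[Y\mid\mathcal A]$ takes at most $K$ values.
\item[(c)] If $\E[W\mid Y]=0$, then $\Gamma_K(Y)\le\Gamma_K(Y+W)$. This is Jensen's inequality in the first formula.
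\item[(d)] If $\Pb(|Y|>t)\le\kappa/t^2$ for all $t>0$, then $\Gamma_K(Y)^2\le4K\kappa$. Indeed, each cell $E$ of a partition satisfies
\[
|\E[Y\mathbf 1_E]|\le\int_0^\infty\min\{\Pb(E),\kappa/t^2\}\,dt=2\sqrt{\kappa\,\Pb(E)},
\]
and so contributes at most $4\kappa$ to \eqref{eq:gain}.
\end{enumerate}
Since $\E|PX|^2=\E|PG_n|^2$, our goal is $\Gamma_K(PX)^2\le\Gamma_K(PG_n)^2+\epsilon$. By (b), it suffices to treat contractions $P:\R^n\to\R^q$ with $q=K_0$. Define $q\times d$ matrices $M_\ell$ by $M_\ell z=P(u_\ell\otimes z)$. Then $PX=\sum_\ell M_\ell g_\ell$, and its covariance given $U$ is $\Psi=\sum_\ell M_\ell M_\ell^\top$. Fix $\zeta\in(0,1/2)$.

\textbf{Step 2: passing to a Gaussian mixture.} Let $W_2$ be the quadratic Wasserstein distance. There is a constant $c_\zeta$, depending only on $\zeta,q,d$, such that every finite deterministic family $(M_\ell)$ satisfies
\begin{equation}
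\label{eq:clt}
W_2^2\Big(\sum_\ell M_\ell g_\ell,\ N(0,\Psi)\Big)\le\zeta\sum_\ell\|M_\ell\|_F^2+c_\zeta\max_\ell\|M_\ell\|_F^2 .
\end{equation}
To see this, normalize $\sum_\ell\|M_\ell\|_F^2=1$, so that the left side is at most $2$. If no $c_\zeta$ existed, there would be a sequence of families with $\max_\ell\|M_\ell\|_F\to0$ and left side above $\zeta$. Along a subsequence $\Psi$ converges. By the Lindeberg central limit theorem, both laws then converge weakly to the same Gaussian. Their second moments converge as well, so both converge in $W_2$. This is a contradiction.

Each entry of $M_\ell$ has the form $\langle a_{ij},u_\ell\rangle$, for fixed vectors with $\sum_{i,j}|a_{ij}|^2=\|P\|_F^2\le q$. Thus $\E\sum_\ell\|M_\ell\|_F^2\le q$, and diffuseness gives $\E\max_\ell\|M_\ell\|_F^2\le q\theta^4$. Apply \eqref{eq:clt} in each outcome of $U$. This couples $PX$ with a vector $Y$ whose law given $U$ is $N(0,\Psi)$, in such a way that
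\begin{equation}
\label{eq:couple}
\E|PX-Y|^2\le q(\zeta+c_\zeta\theta^4).
\end{equation}

\textbf{Step 3: the excess covariance.} For a unit vector $z\in\R^q$, write $P^\top z=\sum_{j=1}^da_j\otimes e_j$. Then $z^\top\Psi z=\sum_jS(a_j)$ and $z^\top PP^\top z=\sum_j|a_j|^2\le1$. By \eqref{eq:weak} and a union bound over $j$,
\[
\Pb\big(z^\top(\Psi-PP^\top)z>t\big)\le56\,\theta d/t .
\]
Let $\xi=\max\{0,\lambda_{\max}(\Psi-PP^\top)\}$. Choose a finite set $\mathcal N$ of unit vectors, depending only on $q$ and $\zeta$, such that every unit vector has squared inner product at least $1-\zeta$ with some member. We have $\Psi-PP^\top\succeq-I$. So if $\xi>t\ge4\zeta$, a member $z$ close to the top eigenvector satisfies
\[
z^\top(\Psi-PP^\top)z\ge(1-\zeta)\xi-\zeta>t/4 .
\]
A union bound over $\mathcal N$, with the trivial bound for $t<4\zeta$, gives
\begin{equation}
\label{eq:xi}
\Pb(\xi>t)\le\eta/t\quad\text{for all }t>0,\qquad\eta:=\max\{4\zeta,\ 224\,\theta d|\mathcal N|\}.
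\end{equation}

\textbf{Step 4: comparison with one Gaussian.} Take $G_n$ and $G_q$ independent of each other and of $U$. Given $U$, the vector $PG_n+\sqrt\xi\,G_q$ is Gaussian with covariance $PP^\top+\xi I\succeq\Psi$. It therefore has the law of $Y+W$, where $W$ is, given $U$, a centered Gaussian independent of $Y$. By (c) and (a),
\[
\Gamma_K(Y)\le\Gamma_K(PG_n)+\Gamma_K(\sqrt\xi\,G_q).
\]
Conditioning on $G_q$ and using \eqref{eq:xi} gives $\Pb(\sqrt\xi\,|G_q|>t)\le\eta q/t^2$. By (d) and $K\le q$, the last term is at most $2q\sqrt\eta$. Together with (a) and \eqref{eq:couple}, this shows
\[
\Gamma_K(PX)\le\Gamma_K(PG_n)+\nu,\qquad\nu:=2q\sqrt\eta+\sqrt{q(\zeta+c_\zeta\theta^4)} .
\]
Finally $\Gamma_K(PG_n)\le\sqrt q$. Choose first $\zeta$ and then $\theta$ so small that $2\nu\sqrt q+\nu^2\le\epsilon$. Both choices depend only on $d$, $K_0$ and $\epsilon$. \qed

\section{Random Givens Layers}
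\label{app:random}

We prove Proposition~\ref{prop:random} by the proportional coupling of \citet{pillai}, in the parallel form of \citet{lu}. Scale the data to unit norm. Start one walk at a data point $x$ and another at a uniform unit vector $y$. Use the same matching for both. In each matched plane, draw a uniform angle $\varphi$ and rotate both projections to polar angle $\varphi$. Each walk then has the correct law, $y$ stays uniform, and $x_iy_i\ge0$ for all $i$ after the first step.

Let $D_i=x_i^2-y_i^2$. Then $\sum_iD_i=0$ and $\sum_iD_i^2\le2$. A step replaces a matched pair $(D_i,D_j)$ by $(D_i+D_j)(\cos^2\varphi,\sin^2\varphi)$. Since $\E(\cos^4\varphi+\sin^4\varphi)=3/4$, the conditional expectation of the new sum of squares is
\[
\frac34\Big(\sum_iD_i^2+\frac1{n-1}\sum_{i\ne j}D_iD_j\Big)\le\frac34\sum_iD_i^2 .
\]
After $t=\lceil10\log_2n\rceil$ steps we have $(4/3)^t\ge n^4\ge2n^3$, and therefore
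\[
\E|x-y|^2\le\E\sum_i|D_i|\le\sqrt{2n(3/4)^t}\le1/n .
\]
Write $G_n/\sqrt n=\varrho\,y$ with an independent radius $\varrho$. Then $\E(\varrho-1)^2\le\E(\varrho^2-1)^2=2/n$. The rotated data point is thus within $(1+\sqrt2)/\sqrt n$ of $G_n/\sqrt n$ in $L^2$.

In every block, use an optimal codebook for $G_d/\sqrt n$. The mean squared distance from $G_n/\sqrt n$ to the resulting product codebook is $\gamma_{d,K}$. Distance to a set is 1-Lipschitz, so the mean squared distance from the rotated data point is at most $(\sqrt{\gamma_{d,K}}+3/\sqrt n)^2$. Averaging over the data set completes the proof. \qed

\end{document}
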